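# The Power of Stochastic Updates on Quantum Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low, Yoder and Chuang asked whether probability distributions can be encoded in pure quantum states that can be both sampled and updated by arbitrary stochastic matrices. We show that no finite-dimensional encoding does this for three or more outcomes, even if updates may discard garbage and err by a small constant. We then determine what the missing operation would be worth. Add to quantum circuits a hypothetical nonlinear gate that updates a q-sample by any one fixed rational $2\times2$ stochastic matrix other than a permutation. This gate never increases the distance between two states. With it, the bounded-error query complexity of every partial function equals its positive-weight adversary bound up to constant factors, so Grover search remains optimal. Yet without oracles, polynomial time becomes exactly PSPACE, and the algorithm tolerates a small inverse-polynomial adversarial error in every gate.

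## I. Introduction

Can a quantum state be used like a probability distribution? The q-sample $|\psi_P\rangle=\sum_x\sqrt{P(x)}|x\rangle$ of a distribution $P$ goes part of the way. It can be sampled, and Low, Yoder and Chuang [1] used it to speed up rejection sampling on Bayesian networks quadratically. They also observed that it does not support the update $P\mapsto TP$ by a general stochastic matrix $T$. They called this missing property *q-stochasticity*, and left open whether some other pure encoding, a *qpdf*, has it. They expected such an encoding to bring square-root speedups to Markov chain algorithms and Bayesian learning.

On q-samples the update is a nonlinear map, and nonlinear quantum mechanics is known to be powerful. Abrams and Lloyd [2] used nonlinear gates to solve NP-complete and #P-complete problems. Aaronson [3] showed that arbitrary error-free nonlinear gates give exactly PSPACE. These algorithms and their successors [4–6] separate exponentially close states, so they also solve black-box search, and they can magnify noise as quickly as signal. Aaronson therefore asked whether the power of nonlinearity survives errors. He also asked for a physical assumption that makes NP-complete problems easy only by non-black-box means [3].

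A stochastic update cannot separate states at all. It does let one q-sample the output of any classical sampling circuit, which by Aharonov and Ta-Shma [7] solves the problems in statistical zero knowledge. One might thus expect a model only slightly stronger than BQP, in the spirit of [8].

In this paper we answer the question of [1] and find that this expectation is wrong.

1. No qpdf exists in finite dimension for three or more outcomes, even with garbage and with error $1/1200$ (Theorem 1).
2. If one fixed rational, non-permutation update of a single bit is granted as a gate, polynomial time equals PSPACE. The algorithm applies the gate only to true q-samples and tolerates inverse-polynomial noise (Theorem 2).
3. With the same gate, query complexity equals Ambainis's positive-weight adversary bound [9, 10] up to constants (Theorem 3). Ordinary quantum query complexity is instead characterized by the bound with negative weights [11].

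Q-stochasticity therefore cannot improve the square-root speedup for black-box inference, yet it would make exact inference on every explicit Bayesian network efficient. For this gate, Theorems 2 and 3 answer both of Aaronson's questions. The gate is hypothetical, and we claim no new algorithm for ordinary quantum computers.

Section II rules out the qpdf. Section III defines the gate, and Section IV reviews the arithmetization of quantified formulas. Our main result is proved by the constructions of Section V. Section VI treats query complexity, and Section VII concludes.

## II. Quantum Probability Distribution Functions

Stochastic matrices act on probability column vectors. The definition in [1] asks for unitary updates. Read literally it fails at once, since a stochastic matrix can send two distributions to the same one. We allow garbage and error.

**Definition 1.** An *$\epsilon$-qpdf* on $N$ outcomes assigns to each distribution $P$ a unit vector $\Psi_P$ in a finite-dimensional Hilbert space, with two properties.

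1. *Q-sampling.* One fixed measurement, applied to $\Psi_P$, has outcome distribution within $\epsilon$ of $P$ in total variation.
2. *Q-stochasticity.* For each stochastic $T$ there is an isometry $V_T$ such that, for every $P$, some unit vector $g_P$ satisfies $\|V_T\Psi_P-\Psi_{TP}\otimes g_P\|\le\epsilon$.

The garbage $g_P$ may depend on $T$. We assume neither continuity nor efficiency. By Stinespring dilation, property 2 covers every channel whose output $\rho$ has $\langle\Psi_{TP}|\rho|\Psi_{TP}\rangle\ge1-\epsilon^2/2$.

**Theorem 1.** *For $N\ge3$ and $\epsilon\le1/1200$, there is no $\epsilon$-qpdf on $N$ outcomes.*

For unit vectors let $d(u,v)=\sqrt{2-2|\langle u|v\rangle|}$. This is their distance minimized over a global phase. It obeys the triangle inequality and is at least the trace distance. Write $\omega(P,Q)=|\langle\Psi_P|\Psi_Q\rangle|$ and $d(P,Q)=d(\Psi_P,\Psi_Q)$. Isometries preserve inner products, so, as in the exact theory of pure-state transformations [12],

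$$\big|\,\omega(P,Q)-\omega(TP,TQ)\,|\langle g_P|g_Q\rangle|\,\big|\le2\epsilon. \tag{1}$$

Dropping the garbage can only increase an overlap, which gives

$$\omega(TP,TQ)\ge\omega(P,Q)-2\epsilon,\qquad d(TP,TQ)\le d(P,Q)+2\epsilon. \tag{2}$$

Put $O=(0,0,1)$, $A_s=(s,0,1-s)$ and $B_s=(0,s,1-s)$.

**Lemma 1.** *In a $\delta$-qpdf on three outcomes with $\delta=1/300$, we have $d(O,A_s)>1$ for all $0<s\le1$.*

*Proof.* Suppose not, so that $c=\omega(O,A_s)\ge1/2$. Swapping the first two outcomes gives $\omega(O,B_s)\ge c-2\delta$.

Now merge outcome 2 into outcome 1. This fixes $O$ and $A_s$ and sends $B_s$ to $A_s$. By Eq. (1), its garbage vectors satisfy

$$|\langle g_O|g_{A_s}\rangle|\ge1-2\delta/c\ge1-4\delta,\qquad |\langle g_O|g_{B_s}\rangle|\ge1-4\delta/c\ge1-8\delta.$$

Hence $d(g_{A_s},g_{B_s})^2\le(\sqrt{8\delta}+\sqrt{16\delta})^2\le48\delta$. Applying Eq. (1) to $A_s$ and $B_s$ gives $\omega(A_s,B_s)\ge1-26\delta$.

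Next merge outcome 2 into outcome 3. This fixes $A_s$ and sends $B_s$ to $O$, so $c\ge1-28\delta$. We have shown that

$$d(O,A_s)\le1\quad\Longrightarrow\quad d(O,A_s)\le\sqrt{56\delta}<0.44. \tag{3}$$

Finally, move outcome 3 to outcome 1 with probability $s$. This sends $O$ to $A_s$ and $A_s$ to $A_{s'}$, where $1-s'=(1-s)^2$. By Eq. (2), $d(O,A_{s'})\le2d(O,A_s)+2\delta<1$, so Eq. (3) applies again. Iterating, $d(O,A_t)<0.44$ for $t$ arbitrarily close to 1. But q-sampling requires $d(O,A_t)\ge t-2\delta$, a contradiction. ∎

*Proof of Theorem 1.* Take $\epsilon=1/1200$. Restricting to distributions on the first three outcomes, we may take $N=3$. By compactness, the states of the distributions $A_{4^{-k}}$ have a convergent subsequence. So there are $s,s'>0$ with $4s'\le s\le\epsilon$ and $d(A_s,A_{s'})\le\epsilon$. Put $\eta=s-s'\ge3s'$.

We claim that if every entry of $Q$ is at least $\eta/3$, then for every distribution $R$,

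$$d\big(Q,(1-\eta)Q+\eta R\big)\le3\epsilon. \tag{4}$$

Take a stochastic matrix with first column $s'Q+(1-s')R$ and third column $(1+s')Q-s'R$. Both columns are nonnegative. This matrix sends $A_t$ to $Q+(t-s')(R-Q)$, so Eq. (4) follows from Eq. (2).

Let $U$ be the uniform distribution, let $WP=(1-\eta)P+\eta U$, and define a new encoding $\Psi'_P=\Psi_{WP}$. Its sampling error is at most $2\epsilon$. To update it by $T$, apply $V_{WT}$. This produces, within $\epsilon$ and with garbage, the state of

$$WTWP=(1-\eta)WTP+\eta WTU.$$

By Eq. (4), that state is within $3\epsilon$ of $\Psi'_{TP}$, up to a phase that we absorb into the garbage. Thus $\Psi'$ is a $(1/300)$-qpdf. However, $WA_\eta=(1-\eta)WO+\eta WA_1$, so Eq. (4) gives $d(\Psi'_O,\Psi'_{A_\eta})\le3\epsilon$. This contradicts Lemma 1. ∎

## III. The Q-stochastic Gate

Since no encoding supplies q-stochasticity, we now postulate it for the q-sample. Fix a stochastic matrix

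$$T=\begin{pmatrix}a&b\\1-a&1-b\end{pmatrix}$$

with rational entries that is not a permutation matrix. The q-samples of its two columns then have overlap

$$F=\sqrt{ab}+\sqrt{(1-a)(1-b)}>0.$$

Resetting a bit and flipping it with probability $1/10$ are two examples.

**Definition 2.** The *q-stochastic gate* $\hat N_T$ acts on a chosen qubit as follows. For each basis state of the other qubits, the corresponding pair of amplitudes $(u,v)$ becomes

$$(y_0,y_1)=\Big(\sqrt{a|u|^2+b|v|^2},\ \sqrt{(1-a)|u|^2+(1-b)|v|^2}\Big). \tag{5}$$

On a q-sample, this is exactly the update of that bit by $T$. The gate preserves norms and ignores the phases of its input. It is also *nonexpansive*:

$$\|\hat N_T\psi-\hat N_T\phi\|\le\|\psi-\phi\|. \tag{6}$$

Indeed, $y_0$ and $y_1$ are seminorms of $(u,v)$. Their squared changes are therefore at most $a|\Delta u|^2+b|\Delta v|^2$ and $(1-a)|\Delta u|^2+(1-b)|\Delta v|^2$, and summing gives Eq. (6). Our algorithms use only Eq. (6) and the action of the gate on q-samples.

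Our circuits start from $|0\cdots0\rangle$, consist of CNOTs, single-qubit unitaries and $\hat N_T$, and are measured at the end. Gate entries must be computable to $k$ bits in time polynomial in $k$ and the input length.

**Definition 3.** A language is in $\mathrm{BQP}_T$ if a polynomial-time classical algorithm decides it with error at most $1/3$ by writing down such a circuit, running it polynomially many times, and examining the outcomes.

## IV. Arithmetization

We review the polynomials in Shen's proof [13] of Shamir's theorem IP = PSPACE [14]. It is PSPACE-complete to evaluate a formula $Q_1x_1\cdots Q_rx_r\,\varphi(x)$, where each $Q_i$ is $\forall$ or $\exists$ and $\varphi$ is in conjunctive normal form.

We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of $x$ by new innermost existential variables $x^{(1)},\dots,x^{(k)}$, and add clauses for the cycle of implications $x\to x^{(1)}\to\cdots\to x^{(k)}\to x$.

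Put $K=r(r+1)$. Let $\mathbb F$ be the field whose order $q$ is the power of two with $16K\le q<32K$. In particular $q\ge32$. Writing negation as $1-x$ and conjunction as a product turns $\varphi$ into an efficiently computable polynomial $f_0:\mathbb F^r\to\mathbb F$, of degree at most 3 in each variable.

With $f|_0$ and $f|_1$ denoting the substitutions $z_i=0$ and $z_i=1$, define

$$L_if=(1-z_i)f|_0+z_if|_1,\qquad \forall_if=f|_0\,f|_1,\qquad \exists_if=f|_0+f|_1-f|_0\,f|_1.$$

For $i=r,\dots,1$, apply $L_1,\dots,L_r$ and then the operator for $Q_i$. This produces polynomials $f_1,\dots,f_K$ with three properties.

1. Each $f_k$ has degree at most 3 in each variable. The operators $L_i$ never raise a degree, and each quantifier acts on a multilinear polynomial.
2. The last polynomial $f_K$ is the constant 0 or 1, equal to the truth value of the formula. The operators $L_i$ preserve values on Boolean points, and each quantifier eliminates its variable.
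3. Each step acts separately on the lines parallel to one coordinate axis. If $f_k$ restricts to $g$ on such a line, then $f_{k+1}$ restricts to a polynomial $g'$ computed from $g$ alone.

We will store $f_k$ in a state resembling $\sum_z|z\rangle|f_k(z)\rangle$. Raz [15] and Aaronson [16] used such states as quantum advice. Here no advice is available, and the circuit must convert each state into the next. Nonexpansiveness does not forbid this, because distinct low-degree polynomials disagree almost everywhere, so their states are already nearly orthogonal. The difficulty is to lose only a $O(1/K)$ fraction of the amplitude in each step.

## V. Circuit Constructions

**Theorem 2.** *For every rational $2\times2$ stochastic matrix $T$ that is not a permutation matrix, $\mathrm{BQP}_T=\mathrm{PSPACE}$. For each language in PSPACE, the circuits can be chosen with two further properties.*

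*(a) In the absence of noise, every state on which $\hat N_T$ acts is exactly a q-sample.*

*(b) There is a polynomial $p$ such that the algorithm remains correct on inputs of length $n$ if, after every gate, the state is replaced by an arbitrary unit vector within distance $1/p(n)$.*

We first obtain a rectifier from the gate, then build reflections of half-spaces from rectifiers, and finally use these to rewrite polynomials line by line.

### A. Slots and Pushes

Apart from ancillas in $|0\rangle$, the state between operations has the form

$$\frac1{\sqrt{q^rZ}}\sum_{z\in\mathbb F^r}\sum_j a_j(z)\,|z\rangle|j\rangle, \tag{7}$$

where $Z$ is a normalization. We call the real number $a_j(z)$ the *content* of *slot* $j$ at the *point* $z$. There are polynomially many slots, of three kinds.

- *Working slots* hold the data.
- *Constant slots* start with a known content, the same at every point. Each is used once.
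- *Cushions*, one for each other slot, hold a constant $C$ that bounds every other content in absolute value.

Fix a coordinate direction $i$. The register $z_i$ and the slot register together have polynomial dimension. Any orthogonal matrix on them is therefore a product of polynomially many CNOTs and single-qubit gates [17, Sec. 4.5], and it acts simultaneously on all lines in direction $i$. Those we need are products of sign changes, permutations and plane rotations with explicit angles. Each operation below may be applied at all points, or only at the points with $z_i=0$.

A *push* acts on a working content $u\ge0$ and a fresh constant $\delta\ge0$. It applies Eq. (5) to $(u,\delta)$, followed by the rotation whose first output is $\sqrt a\,y_0+\sqrt{1-a}\,y_1$. Call this new working content $h(u,\delta)$. Dropping terms under the square roots gives lower bounds, and norm preservation gives an upper bound:

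$$\max(u,F\delta)\le h(u,\delta)\le\sqrt{u^2+\delta^2}. \tag{8}$$

In particular, a push fixes the pair $(u,0)$.

To push without disturbing any other content, first rotate each other content $c$ with its cushion:

$$(c,C)\mapsto\big((C+c)/\sqrt2,\ (C-c)/\sqrt2\big).$$

All amplitudes are now nonnegative. Take a flag qubit in $|0\rangle$, and permute basis states so that $\delta$ sits beside $u$ with flag 1. Apply $\hat N_T$ and the rotation to the flag. Every other pair of amplitudes has the form $(c',0)$ with $c'\ge0$, and so is fixed. Then undo the permutation and the cushion rotations. The gate has acted on a q-sample, and the cushions are restored exactly.

### B. Shifts and Rectifiers

A *shift* is the map $u\mapsto u+\beta$ on one working slot. A *rectifier* is the map $u\mapsto\max(u,0)$.

**Lemma 2.** *Let $B\ge1$ and $0<\eta\le1$, and suppose all working contents lie in $[-B,B]$. A shift with $|\beta|\le B$, or a rectifier, can be performed with error at most $\eta$ at each affected point, leaving all other working contents unchanged. This uses $\mathrm{poly}(B/\eta)$ rotations, pushes and constant slots, and the contents involved stay at most $\mathrm{poly}(B/\eta)$ in absolute value.*

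*Proof.* Let $L=\lceil18B^2/(F^3\eta^2)\rceil$. To shift by $\beta$, rotate $u$ with a constant $|\beta|L$ through an angle whose sine is $\pm1/L$. The new content is $\lambda u+\beta$, where $\lambda=\sqrt{1-L^{-2}}\ge1-L^{-2}$. The error is at most $B/L^2\le\eta$.

To rectify, we raise the content by $B$ and then lower it in small steps, while pushes keep it from crossing zero. Put $\tau=B/L$ and $\delta=2\tau/F$. Shift by $B$ to get $u_0=\lambda u+B\in[0,2B]$. Then, $L$ times, push with $\delta$ and shift by $-\tau$:

$$u_{k+1}=\lambda\,h(u_k,\delta)-\tau.$$

Since $h\ge2\tau$ and $\lambda\ge1/2$, every $u_k$ is nonnegative, as a push requires.

For the upper bound put $\rho=\sqrt{B\delta}\ge\delta$. By Eq. (8), if $u_k\ge\rho$ then $u_{k+1}\le u_k-\tau+\delta^2/(2\rho)$. If $u_k<\rho$ then $u_{k+1}\le2\rho$. Induction gives

$$u_k\le\max(u_0-k\tau,\,2\rho)+k\delta^2/(2\rho).$$

Now $L\delta^2/(2\rho)=\rho/F$, and $3\rho/F\le\eta$ by the choice of $L$. Hence $u_L\le\max(u,0)+\eta$, and $u_k\le3B$ throughout.

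For the lower bound, Eq. (8) gives $u_{k+1}\ge u_k-\tau-3B/L^2$. So $u_L\ge u-4B/L\ge u-\eta$. Together with $u_L\ge0$, this proves the claim.

A used constant slot results from a norm-preserving operation on its constant and a working content of size at most $4B$. Its content is therefore also polynomially bounded. ∎

### C. Folds

For distinct real vectors $u$ and $w$, the *fold* $\Phi_{u\to w}$ fixes every vector that is at least as close to $w$ as to $u$. It reflects every other vector in the hyperplane bisecting $u$ and $w$. In particular it sends $u$ to $w$. Folding along bisectors is a classical way to build nonexpansive maps [18].

**Lemma 3.** *Let $\|u\|,\|w\|\le D$ and let $M\ge2$ be an integer. With one scratch coordinate, there is a sequence of orthogonal maps, two exact shifts of size at most $D$, and $M$ exact rectifiers with the following property. On every input of norm at most $D$ with zero scratch coordinate, its output is within $10D/M$ of the output of $\Phi_{u\to w}$.*

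*Proof.* Rotate $w-u$ onto a coordinate axis. Shift that coordinate so that it equals the signed distance $x$ from the bisector, positive on the side of $w$. Then $|x|\le2D$. It remains to replace $x$ by $|x|$ and to undo the shift and the rotation.

Work in the plane of $x$ and the scratch coordinate. Let $H_\theta$ be the half-plane of polar angles $[\theta-\pi,\theta]$. Projection onto $H_\theta$ is a rectifier conjugated by a rotation. Project in turn onto $H_{\pi(1-k/M)}$ for $k=1,\dots,M$.

If $x\ge0$, the point $(x,0)$ lies in all these half-planes and never moves. If $x<0$, each projection turns it through $\pi/M$ and scales it by $\cos(\pi/M)$, as in the Zeno effect. It ends at $(|x|\cos^M(\pi/M),0)$. The error is at most $|x|\pi^2/(2M)\le10D/M$. ∎

### D. Rewriting the Lines

Each point has $2q+1$ working slots: two banks, I and II, indexed by $\mathbb F$, and one scratch slot. Set

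$$M=30q^6,\qquad \eta=q^{-13},\qquad B=q.$$

We say that the state *holds $f$ with strength $\alpha$* if, at every point $z$, slot $f(z)$ of bank I is within $5\eta$ of $\alpha$, and every other working slot is within $5\eta$ of zero.

**Lemma 4.** *Let $1/2\le\alpha\le1$ be known. A polynomial-size circuit turns a state holding $f_k$ with strength $\alpha$ into one holding $f_{k+1}$ with strength $\alpha(1-6/q)-2/q$.*

*Proof.* Consider a line in the direction of this step, with points indexed by $t\in\mathbb F$. Collect its working contents into one vector. Let $e^{\rm I}_{t,c}$ and $e^{\rm II}_{t,c}$ be the basis vectors for slot $c$ of each bank at point $t$. Put $\alpha'=\alpha(1-6/q)$. For each of the $q^4$ polynomials $g$ of degree at most 3, define

$$u_g=\alpha\sum_te^{\rm I}_{t,g(t)},\qquad w_g=\alpha'\sum_te^{\rm II}_{t,g'(t)}.$$

These vectors have norm at most $D=\sqrt q$.

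*Exact folds.* Distinct polynomials $g$ and $\tilde g$ of degree at most 3 agree in at most three points, so

$$\|u_{\tilde g}-u_g\|^2\ge2\alpha^2(q-3)\ge q(\alpha^2+\alpha'^2)=\|u_{\tilde g}-w_g\|^2.$$

Also, for all $g$ and $\tilde g$,

$$\|w_{\tilde g}-u_g\|^2=q(\alpha^2+\alpha'^2)\ge2q\alpha'^2\ge\|w_{\tilde g}-w_g\|^2.$$

Thus $\Phi_{u_g\to w_g}$ sends $u_g$ to $w_g$, and it fixes every other $u_{\tilde g}$ and every $w_{\tilde g}$. The composition of all $q^4$ folds therefore sends $u_g$ to $w_g$ for every $g$. The circuit does not need to know which polynomial a line carries.

*Errors.* Implement each fold by Lemmas 3 and 2, with shifts and rectifiers acting at the point $t=0$ of each line. If $f_k$ restricts to $g$, the line vector starts within $5\eta\sqrt{q(2q+1)}\le10q\eta$ of $u_g$. Exact orthogonal maps, shifts and rectifiers are nonexpansive, so errors add. The final distance from $w_g$ is at most

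$$10q\eta+q^4\Big(\frac{10\sqrt q}{M}+(M+2)\eta\Big)\le\frac1q. \tag{9}$$

The same bound holds for the accumulated error at every earlier stage. Within a fold, exact rectifiers do not increase the norm, and the two shifts add at most $2\sqrt q$. The line vector therefore has norm at most $3\sqrt q+1\le B$ before each use of Lemma 2, as that lemma requires.

*Cleaning.* Exchange the two banks. At each point, slot $f_{k+1}(z)$ of bank I is now within $1/q$ of $\alpha'$, and the other working slots are within $1/q$ of zero. Apply to every working slot the map

$$u\mapsto\min\big(\max(u-1/q,\,0),\ \alpha'-2/q\big).$$

It sends the first kind of content exactly to $\alpha'-2/q$ and the second exactly to zero. Since $\min(v,c)=c-\max(c-v,0)$, it consists of three shifts, two rectifiers and sign changes. Its implementation has error at most $5\eta$ per slot. ∎

### E. Time Complexity

**Algorithm 1.** Evaluate a quantified Boolean formula.

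1. Prepare the state (7) with all constants and cushions loaded, content 1 in slot 0 of bank I, and all other working slots empty.
2. Reversibly add $f_0(z)$ to the slot index within bank I.
3. Apply Lemma 4 for $k=0,\dots,K-1$.
4. Measure the slot register. Record a *hit* if the result is slot 1 of bank I.
5. Repeat steps 1–4 $\mathcal O(Z)$ times. Accept if the fraction of hits exceeds $1/(10Z)$.

*Proof of Theorem 2.* The algorithm uses polynomially many shifts and rectifiers. By Lemma 2, the number of slots, the constants and the cushion value $C$ are all polynomially bounded. So is $Z$, the sum of the squared initial contents at a point. Step 1 prepares a uniform superposition over $z$ times a known vector of polynomial dimension. The total number of gates $S$ is therefore polynomial.

After step 2, the state holds $f_0$ with strength 1. Each use of Lemma 4 lowers the strength by at most $8/q\le1/(2K)$. The strength thus stays at least $1/2$, and the final state holds the constant $f_K$.

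If the formula is true, a hit has probability at least $(1/2-5\eta)^2/Z\ge1/(5Z)$. If it is false, a hit has probability at most $25\eta^2/Z\le1/(100Z)$. A Chernoff bound shows that step 5 is correct. Property (a) holds because $\hat N_T$ is used only in pushes.

For (b), perturb the state by at most $1/(100SZ)$ after each gate. By Eq. (6), the final state moves by at most $1/(100Z)$, and so does the probability of a hit. The threshold in step 5 still separates the two cases.

The converse follows the recursion in [3]. Each amplitude after a gate is a function of at most two amplitudes before it, with Lipschitz constant at most 2 in the maximum norm. Depth-first recursion with polynomially many bits computes every final amplitude to any exponentially small error. The acceptance probability can then be summed in polynomial space. ∎

**Corollary 1.** *With the gate $\hat N_T$, any posterior probability in a binary Bayesian network with explicit rational tables and $P(e)>0$ can be computed exactly, with bounded probability of failure, in time polynomial in the size of the network's description.*

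*Proof.* After clearing denominators, the posterior is a ratio of two integers of polynomial length. Both are sums computable in polynomial space. Obtain their bits from Theorem 2, repeating each computation to reduce its failure probability. ∎

## VI. Query Complexity

We now hide the input in a black box. Let $f$ be a nonconstant function on a subset of $\Sigma^N$, where $\Sigma$ is a finite cyclic group. The oracle acts as $|i,c\rangle\mapsto|i,c+x_i\rangle$. Let $Q_T(f)$ be the least number of queries needed to compute $f$ with error at most $1/3$, when input-independent unitaries and $\hat N_T$ gates are free.

We use two equal expressions for the positive-weight adversary bound [10, Theorem 3.1]:

$$\mathrm{ADV}(f)=\max_\Gamma\frac{\|\Gamma\|}{\max_i\|\Gamma\circ D_i\|}=\min_{p}\ \max_{f(x)\ne f(y)}\Big(\sum_{i:x_i\ne y_i}\sqrt{p_x(i)p_y(i)}\Big)^{-1}. \tag{10}$$

Here $\Gamma$ ranges over nonzero symmetric matrices with nonnegative entries that vanish when $f(x)=f(y)$. The matrix $D_i$ indicates $x_i\ne y_i$, and $\circ$ is the entrywise product. Each $p_x$ is a probability distribution on the positions $i$.

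**Theorem 3.** *For every such $f$, and every $T$ as in Section III,*

$$\mathrm{ADV}(f)/35\le Q_T(f)\le\lceil48\,\mathrm{ADV}(f)\rceil.$$

As in [19], we track the Gram matrix of the states for the different inputs. Two families with the same Gram matrix are related by a unitary, after adding ancillas. A matrix is *completely positive* if it is the Gram matrix of vectors with nonnegative entries. Such matrices form a convex cone that contains the nonnegative diagonal matrices.

**Lemma 5.** *Let $G\le G'$ entrywise, both with unit diagonal. Suppose $G-\mu I$ and $G'-\mu I$ are completely positive for some $\mu>0$. Then finitely many unitaries and $\hat N_T$ gates turn any given family with Gram matrix $G$ into one with Gram matrix $G'$.*

*Proof.* Cut the segment from $G$ to $G'$ into short pieces. By convexity, it suffices to treat the case where every row sum $\Delta_x$ of $\Delta=G'-G$ is at most $F\mu$. Then $G-\mathrm{diag}(\Delta_x/F)$ is the Gram matrix of nonnegative vectors $v_x$.

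Order the inputs, and let $[x<y]$ be 1 if $x<y$ and 0 otherwise. Introduce a new basis vector for each unordered pair of inputs. The q-samples

$$\phi_x=v_x\otimes|0\rangle+\sum_{y\ne x}\sqrt{\Delta_{xy}/F}\;|\{x,y\}\rangle\otimes|[x<y]\rangle$$

have Gram matrix $G$, so a unitary produces them. Apply $\hat N_T$ to the last qubit. In every term, it replaces $|0\rangle$ or $|1\rangle$ by the q-sample of the corresponding column of $T$. These two unit vectors have overlap $F$, so the new Gram matrix is $G+\Delta$. ∎

*Proof of Theorem 3.* Write $A=\mathrm{ADV}(f)$.

*Upper bound.* We adapt the catalyst argument of Belovs and Yolcu [20]. Take optimal distributions $p_x$ in Eq. (10), and set

$$R_{xy}=\sum_i\sqrt{p_x(i)p_y(i)},\qquad R'_{xy}=\sum_{i:x_i=y_i}\sqrt{p_x(i)p_y(i)}.$$

Let $J$ be the all-ones matrix, and let $E$ indicate $f(x)=f(y)$. All four matrices are completely positive with unit diagonal. By Eq. (10), $R'\le R-(J-E)/A$ entrywise. Put $\mu=1/48$ and $t=\lceil A/\mu\rceil$, and define

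$$G_k=\mu I+\mu R+(1-2\mu)\Big[\Big(1-\frac kt\Big)J+\frac ktE\Big].$$

One query takes $G_k$ to $G_{k+1}$, as follows. Realize $G_k$ as a direct sum of three components, the second being $\sqrt\mu\sum_i\sqrt{p_x(i)}|i,0\rangle$. In the other two components, put the answer register in uniform superposition, so that the oracle fixes them. A query then replaces $R$ by $R'$. The resulting Gram matrix is entrywise at most $G_k-(J-E)/t\le G_{k+1}$, and Lemma 5 raises it to $G_{k+1}$.

Realize $G_0$ by states with amplitude $\sqrt{1-2\mu}$ on a fixed basis state $|\mathrm{start}\rangle$. Realize $G_t$ by states with that amplitude on the basis state $|f(x)\rangle$. These states are within $2\sqrt\mu$ of $|\mathrm{start}\rangle$ and $|f(x)\rangle$, respectively.

Now run the same circuit on $|\mathrm{start}\rangle$ itself. Every step is nonexpansive, so the output is within $4\sqrt\mu$ of $|f(x)\rangle$. The error probability is at most $16\mu=1/3$.

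*Lower bound.* The usual adversary argument [9, 10] survives. Take an optimal $\Gamma$ with $\max_i\|\Gamma\circ D_i\|=1$, and let $\xi\ge0$ be a unit principal eigenvector. If $\psi_x$ is the current state on input $x$, put

$$W=\sum_{x,y}\Gamma_{xy}\xi_x\xi_y\,\mathrm{Re}\langle\psi_x|\psi_y\rangle.$$

Initially $W=A$. Unitaries preserve $W$. By Eq. (6), $\hat N_T$ cannot decrease any $\mathrm{Re}\langle\psi_x|\psi_y\rangle$. Since the weights are nonnegative, it cannot decrease $W$.

Let $m_{x,i}$ be the norm of the part of $\psi_x$ that queries position $i$. A query changes $W$ by at most

$$2\sum_i\sum_{x,y}(\Gamma\circ D_i)_{xy}\,\xi_xm_{x,i}\,\xi_ym_{y,i}\le2\sum_{i,x}\xi_x^2m_{x,i}^2=2.$$

At the end, $|\langle\psi_x|\psi_y\rangle|\le2\sqrt2/3$ whenever $f(x)\ne f(y)$, so $W\le2\sqrt2A/3$. The number of queries is therefore at least $(1-2\sqrt2/3)A/2\ge A/35$. ∎

Table I lists some consequences. Element distinctness has $\mathrm{ADV}=\mathcal O(\sqrt N)$ by [10, Theorem 3.2]. For the collision problem, uniform $p_x$ give $\mathrm{ADV}\le2$. The ordinary lower bounds for these two problems are from [21].

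| Problem | Ordinary quantum computer | With $\hat N_T$ |
|---|---|---|
| Search (queries) | $\Theta(\sqrt N)$ | $\Theta(\sqrt N)$ |
| Element distinctness (queries) | $\Omega(N^{2/3})$ | $\mathcal O(\sqrt N)$ |
| Collision (queries) | $\Omega(N^{1/3})$ | $\mathcal O(1)$ |
| Polynomial time, no oracle | BQP | PSPACE |

*Table I. The effect of granting one stochastic update as a gate.*

Theorem 3 also applies to inference. Suppose an oracle maps a uniform seed $i\in\{1,\dots,N\}$ to a query bit and an evidence bit. Exactly one seed produces the evidence $e$, so $P(e)=1/N$, and all other seeds produce one fixed output. Sampling the posterior means finding the query bit of the special seed.

Let $\Gamma$ indicate all pairs of inputs with different answers. Then $\|\Gamma\|=N$ and $\|\Gamma\circ D_i\|\le2\sqrt N$. Black-box inference therefore still needs $\Omega(P(e)^{-1/2})$ queries, matching the dependence on $P(e)$ achieved in [1].

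## VII. Conclusion

We have shown that purity, sampling and stochastic updates are incompatible in finite dimension, already for three outcomes and with a small constant error. Postulating the update for q-samples gives a model whose power can be determined both with and without oracles. Its query complexity is the positive-weight adversary bound, and its polynomial time is PSPACE. Neither stability under inverse-polynomial noise nor the optimality of Grover search is therefore enough to make a nonlinear modification of quantum mechanics computationally tame.

Several questions remain. Our polynomials are very large, and we have not tried to reduce them. We do not know whether the algorithm can tolerate a constant rate of local noise. It also alternates polynomially many times between stochastic updates and interference, and we have not determined the power of a bounded number of alternations. That case includes the q-sampling problem of [7].

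## References

[1] G. H. Low, T. J. Yoder and I. L. Chuang, Quantum inference on Bayesian networks, Phys. Rev. A 89, 062315 (2014).

[2] D. S. Abrams and S. Lloyd, Nonlinear quantum mechanics implies polynomial-time solution for NP-complete and #P problems, Phys. Rev. Lett. 81, 3992 (1998).

[3] S. Aaronson, NP-complete problems and physical reality, arXiv:quant-ph/0502072 (2005), Secs. 2 and 5.

[4] N. Bao, A. Bouland and S. P. Jordan, Grover search and the no-signaling principle, Phys. Rev. Lett. 117, 120501 (2016).

[5] A. M. Childs and J. Young, Optimal state discrimination and unstructured search in nonlinear quantum mechanics, Phys. Rev. A 93, 022314 (2016).

[6] M. R. Geller, V. S. Ordonez and Y. Abate, Nonlinear Hamiltonians and Boolean satisfiability, arXiv:2605.14822 (2026).

[7] D. Aharonov and A. Ta-Shma, Adiabatic quantum state generation and statistical zero knowledge, STOC (2003).

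[8] S. Aaronson, A. Bouland, J. Fitzsimons and M. Lee, The space "just above" BQP, ITCS (2016).

[9] A. Ambainis, Quantum lower bounds by quantum arguments, J. Comput. Syst. Sci. 64, 750 (2002).

[10] R. Špalek and M. Szegedy, All quantum adversary methods are equivalent, Theory Comput. 2, 1 (2006).

[11] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek and M. Szegedy, Quantum query complexity of state conversion, FOCS (2011).

[12] A. Chefles, R. Jozsa and A. Winter, On the existence of physical transformations between sets of quantum states, Int. J. Quantum Inf. 2, 11 (2004).

[13] A. Shen, IP = PSPACE: simplified proof, J. ACM 39, 878 (1992).

[14] A. Shamir, IP = PSPACE, J. ACM 39, 869 (1992).

[15] R. Raz, Quantum information and the PCP theorem, FOCS (2005).

[16] S. Aaronson, PDQP/qpoly = ALL, arXiv:1805.08577 (2018).

[17] M. A. Nielsen and I. L. Chuang, *Quantum Computation and Quantum Information* (Cambridge University Press, 2000).

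[18] U. Brehm, Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$, J. Geom. 16, 187 (1981).

[19] H. Barnum, M. Saks and M. Szegedy, Quantum query complexity and semi-definite programming, CCC (2003).

[20] A. Belovs and D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, arXiv:2301.02003 (2023).

[21] S. Aaronson and Y. Shi, Quantum lower bounds for the collision and the element distinctness problems, J. ACM 51, 595 (2004).
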